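# Aggregate-Combine-Readout GNNs Are More Expressive Than Logic C² Just Beyond Forests and Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga showed that aggregate-combine-readout graph neural networks (ACR-GNNs) express first-order properties that the logic C² cannot define. Funk and Kojelis obtained this separation with sum aggregation, and showed that it disappears over graphs of bounded degree. Both separations encode long linear orders, so they say nothing about planar graphs or graphs of bounded treewidth.

We prove that the separation already holds over unlabelled outerplanar graphs with only two nodes of degree above three. We then determine exactly where it holds in three families of graph classes. Over a hereditary class closed under gluing at a node, it holds if and only if the class contains a cycle. If the number of high-degree nodes is also limited, two such nodes are necessary and sufficient. Over graphs excluding an induced subgraph $H$, it holds if and only if $H$ is not an induced subgraph of the three-node path or of its complement. Finally, it first appears at treewidth, pathwidth and clique-width two, and at treedepth three.

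## 1 Introduction

Graph neural networks (GNNs) classify nodes by repeatedly exchanging vectors along edges. Their expressive power is often measured by asking which classifiers of first-order logic (FO) they compute on graphs of all sizes; see Kuusisto and Lutz (2026) for a survey. Barceló et al. (2020) showed that GNNs with global readout (ACR-GNNs) express all of C², the two-variable logic with counting quantifiers. They asked whether these networks express any other FO classifiers. The closest results on this question are the following.

1. Hauke and Wałęga (2025) found an FO classifier that is expressible by an ACR-GNN but not in C².
2. Funk and Kojelis (2026) found one whose network uses only sums and ReLU.
3. Funk and Kojelis also showed that no such classifier exists over graphs of bounded degree, or when aggregation is bounded. The latter extends a result of Cuenca Grau, Feng and Wałęga (2026).

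**The Problem.** Call a class of undirected graphs *separating* if some FO classifier is expressible by an ACR-GNN over all graphs, but is equivalent to no C² classifier even over the graphs in the class. The smaller the class, the stronger this statement. Over a non-separating class, C² characterises the FO classifiers of ACR-GNNs exactly.

The undirected graphs behind Result 1 are subdivisions of large cliques, and those behind Result 2 contain large bicliques. Both families use labels, have unboundedly many nodes of high degree, and contain every graph as a minor. This leaves open most of the range between them and bounded degree.

**Contributions.** A class is *hereditary* if it is closed under induced subgraphs. It is *closed under gluing* if identifying one node of a member with one node of a disjoint member always gives a member. Planar, outerplanar, bipartite and chordal graphs have both properties. So do graphs of girth at least $g$, and all classes defined by excluding 2-connected minors. Let $\mathcal K[h,\Delta]$ consist of the graphs in $\mathcal K$ with at most $h$ nodes of degree greater than $\Delta$.

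**Theorem 1.**

- **(a)** Let $\mathcal K$ be hereditary and closed under gluing, let $\Delta\ge3$, and let $h\in\mathbb N\cup\{\infty\}$. Then $\mathcal K[h,\Delta]$ is separating if and only if $\mathcal K$ contains a cycle and $h\ge2$. In that case the separation needs no labels, and the network uses only sums and truncated ReLU.
- **(b)** The class of graphs with no induced copy of $H$ is separating if and only if $H$ is not an induced subgraph of the three-node path $P_3$ or of its complement.
- **(c)** The graphs of treewidth at most $k$ form a separating class if and only if $k\ge2$. The same holds for pathwidth and clique-width. For treedepth the condition is $k\ge3$.

As in Hauke and Wałęga, each separation replaces an FO condition that a GNN cannot test directly by an equivalent condition on degrees. We also borrow their encoding of directed edges by undirected paths. Our main construction (Section 4) uses conservation of flow in place of a linear order. If exactly one arc joins two nodes carrying any number of loops, then out-degree minus in-degree is $1$ at one node and $-1$ at the other. A GNN can therefore tell the two nodes apart, while bounded counting cannot.

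Parts (a), (b) and (c) are completed in Sections 5, 6 and 7. Section 8 draws a consequence for extensions of C².

## 2 Preliminaries

**Graphs.** A graph $G=(V,E,\lambda)$ is finite, undirected and simple, with labels $\lambda:V\to\{0,1\}^d$. It is *unlabelled* if $d=0$. Membership in a graph class ignores labels. A *leaf* is a node of degree one. The *non-neighbours* of $v$ are the nodes outside $N(v)\cup\{v\}$. We write $G+G'$ for disjoint union. To *truncate* a number $n$ at $c$ is to replace it by $\min(n,c)$.

**GNN Node Classifiers.** An ACR-GNN starts with $x_v=\lambda(v)$ and applies a fixed number of layers of the form

$$x_v\ \mapsto\ \mathsf{comb}\big(x_v,\ \mathsf{agg}(\{\!\{x_w\}\!\}_{w\in N(v)}),\ \mathsf{read}(\{\!\{x_w\}\!\}_{w\in V})\big).$$

A classification function then maps each vector to a truth value. All these functions are arbitrary. The network is *simple* if aggregation and readout are sums, classification is a threshold, and each $\mathsf{comb}$ is an affine map followed by the truncated ReLU $\sigma(z)=\min(1,\max(0,z))$.

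**Logical Node Classifiers.** A classifier is an FO formula $\varphi(x)$ over $E$, equality and the label predicates. The logic $\mathrm C^k$ has $k$ variables and the quantifiers $\exists_j$, meaning "there are at least $j$". We write $\mathrm C^2_{\ell,c}$ for the C² formulas of quantifier depth at most $\ell$ that use only $j\le c$.

**Fact 2** (Barceló et al. 2020, Theorem 5.1). Every C² classifier is expressible by a simple ACR-GNN.

We write $\equiv_q$ for agreement on FO formulas of quantifier depth at most $q$, possibly at a distinguished node. We use these standard consequences of Ehrenfeucht–Fraïssé games (Libkin 2004):

- $\equiv_q$ has finitely many classes and is preserved by disjoint unions and direct products;
- it does not distinguish $q$ disjoint copies of a structure from more copies;
- it does not distinguish sufficiently long cycles.

## 3 WL Algorithms with Bounded and Exact Counting

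For inexpressibility we use the bounded Weisfeiler–Leman (WL) algorithm. Let $W^0_c(v)=\lambda(v)$. The colour $W_c^{t+1}(v)$ consists of $W_c^t(v)$ and the two multisets of $W_c^t$-colours of the neighbours and of the non-neighbours of $v$, with multiplicities truncated at $c$.

**Fact 3** (Hauke and Wałęga 2025, Theorem 3). Two nodes, possibly of different graphs, satisfy the same $\mathrm C^2_{\ell,c}$ formulas if and only if they have the same colour $W_c^\ell$.

**Lemma 4.** Partition the nodes of $G$ into $X_1,\dots,X_m$ and those of $G'$ into $X'_1,\dots,X'_m$. Suppose that, for all $i$ and $j$, the nodes of $X_i\cup X_i'$ agree on

- their label, and
- their numbers of neighbours and of non-neighbours in the $j$th part of their own graph, both truncated at $c$.

Then the nodes of $X_i\cup X'_i$ satisfy the same $\mathrm C^2_{\ell,c}$ formulas, for every $\ell$.

*Proof.* A truncated sum is determined by its truncated summands. Hence, by induction on $t$, the colouring $W_c^t$ is constant on each $X_i\cup X_i'$. Apply Fact 3. ∎

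For upper bounds we use exact colours:

$$\mathrm{col}^0(v)=\lambda(v),\qquad \mathrm{col}^{t+1}(v)=\big(\mathrm{col}^t(v),\{\!\{\mathrm{col}^t(w)\}\!\}_{w\in N(v)}\big).$$

The vector $\mathrm{hist}_L(G)$ counts the nodes of each colour $\mathrm{col}^L$. We write $(G,v)\sim_L(G',v')$ if these histograms are equal and $\mathrm{col}^L(v)=\mathrm{col}^L(v')$. By induction on layers, every ACR-GNN with at most $L$ layers is invariant under $\sim_L$.

The next lemma is essentially the bounded-degree theorem of Funk and Kojelis (2026). We need it for loopless graphs and in terms of invariance, so Appendix A gives a full proof.

**Lemma 5.** If an FO classifier is $\sim_L$-invariant over graphs of degree at most $\Delta$, then it is equivalent over these graphs to a C² classifier.

## 4 Logical Expressiveness Over Cacti

A *cactus* is a graph in which every edge lies on at most one cycle; we do not require connectivity. Cacti are outerplanar. Fix $g\ge3$. We will obtain a separation over cacti in which all cycles have length $g$.

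**Definition 6.** Take a directed multigraph on two nodes, called *hubs*. Loops are allowed, and each hub has in-degree plus out-degree at least four. Replace every arc from $a$ to $b$ by a fresh undirected path $a,v_1,\dots,v_{g-1},b$, and attach a fresh leaf to $v_1$. A loop thus becomes a cycle. An unlabelled graph obtained in this way is a *$g$-graph*, and we still call these paths its *arcs*.

The classifier $\varphi_g(x)$ accepts the nodes of $G$ if and only if $G$ is a $g$-graph in which exactly one arc has two different ends.

Being a $g$-graph is expressible in C². Let $V_0=V_g$ be the set of nodes of degree at least four, and $V_1$ the set of nodes of degree three. For $2\le i<g$, let $V_i$ consist of the nodes of degree two that have a neighbour in $V_{i-1}$ and lie in no earlier set. These sets are C²-definable, and $G$ is a $g$-graph exactly when:

- $V_0$ consists of two non-adjacent nodes;
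- every node lies in some $V_i$ or is a leaf adjacent to $V_1$;
- every node of $V_1$ is adjacent to a leaf;
- for $1\le i<g$, every node of $V_i$ has a neighbour in $V_{i-1}$ and a neighbour in $V_{i+1}$.

Indeed, the degrees leave no room for further edges. Each arc is identified by its node in $V_1$, and FO can follow the arc and compare its ends. So $\varphi_g$ is an FO classifier.

A GNN cannot compare the ends directly, so we reformulate the property. The *excess* of a node is its number of neighbours of degree three minus its number of neighbours of degree two. At a hub of a $g$-graph, this is out-degree minus in-degree.

**Proposition 7.** Let $S$ be a set of nodes of $G$ that contains all nodes of excess $1$ and none of excess $-1$. Then $\varphi_g$ holds in $G$ if and only if

1. $G$ is a $g$-graph,
2. exactly one hub is in $S$, and
3. exactly one arc has one end in $S$ and the other outside $S$.

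Moreover, Conditions 1–3 are expressible in C² with a predicate for $S$.

*Proof.* Suppose that $\varphi_g$ holds. Loops contribute nothing to the excess, so the hubs have excess $1$ and $-1$. This gives Conditions 1 and 2. Whenever these two conditions hold, an arc has different ends exactly when its ends disagree on $S$. Both directions follow.

For definability, let $\eta_g(x)=V_g(x)\wedge S(x)$ and

$$\eta_i(x)=V_i(x)\wedge\exists y\,\big(E(x,y)\wedge\eta_{i+1}(y)\big)\qquad(1\le i<g),$$

where the two variables exchange roles at each step. For $x\in V_1$, the formula $\eta_1(x)$ says that the arc of $x$ ends in $S$. The formula $\exists y\,(E(x,y)\wedge\eta_g(y))$ says that it starts in $S$. Condition 3 says that these formulas disagree at exactly one node of $V_1$. Conditions 1 and 2 are also in C². ∎

**Theorem 8.** The classifier $\varphi_g$ is expressible by a simple ACR-GNN.

*Proof.* The first layer writes the constant $1$. The second computes $t_j(v)=\sigma(\deg(v)-j+1)$ for $j=2,3,4$; this is the indicator of $\deg(v)\ge j$. The excess of $v$ is then

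$$e(v)=\sum_{w\in N(v)}\big(2t_3(w)-t_2(w)-t_4(w)\big).$$

The third layer computes $\sigma(e(v))$ and $\sigma(1-e(v))$. These are the indicators of $S=\{v:e(v)\ge1\}$ and of its complement. By Fact 2, further simple layers evaluate Conditions 1–3 of Proposition 7. ∎

**Theorem 9.** The classifier $\varphi_g$ is not expressible in C² over the $g$-graphs in which at most one arc has different ends.

*Proof.* Suppose that a $\mathrm C^2_{\ell,c}$ formula expresses it, where $c\ge2$. Let $G'$ be the $g$-graph with $c$ loops at each hub and no other arcs. Obtain $G$ by adding one arc between the hubs. Then $\varphi_g$ holds in $G$ and fails in $G'$.

Partition both graphs into $V_0,V_1,\dots,V_{g-1}$ and the set of leaves. The part $V_0$ has two nodes, and every other part has at least $2c$.

A hub is not adjacent to the other hub. It has at least $c$ neighbours and at least $c$ non-neighbours in each of $V_1$ and $V_{g-1}$, and no neighbours elsewhere.

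Any other node has zero or one neighbour in each part, as determined by its own part, and none in its own part. This determines its number of non-neighbours in $V_0$. In every other part it has at least $2c-1\ge c$ non-neighbours.

By Lemma 4, the formula has the same value at the hubs of $G$ and $G'$, a contradiction. ∎

**Corollary 10.** If $\mathcal K$ is hereditary, is closed under gluing and contains a graph with a cycle, then $\mathcal K[2,3]$ is separating. This is witnessed by a simple ACR-GNN on unlabelled graphs.

*Proof.* A shortest cycle is induced, so $\mathcal K$ contains a single edge and some cycle $C_g$. The class is also closed under disjoint union: join two members by a path with two edges and delete its middle node. The graphs of Theorem 9 are built from edges and copies of $C_g$ by gluing and disjoint union. Only their two hubs have degree above three. ∎

## 5 Logical Expressiveness Over Forests and Graphs with Few Hubs

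We now show that Corollary 10 needs both the cycles and the second hub.

It is classical that each individual finite forest is identified by a C² sentence (Immerman and Lander 1990). We need a uniform statement. It may well be folklore, but we know of no reference.

**Theorem 11.** Over forests, every FO classifier is equivalent to a C² classifier.

*Proof sketch.* By compactness, it suffices to show that two suitably saturated forests with the same C² theory are isomorphic. The C² type of a node determines its component. For each kind of component, either saturation supplies infinitely many copies, or the copies can be counted by counting their centres. The full proof is in Appendix B. ∎

For the rest of this section, a *hub* is a node of degree greater than a fixed $\Delta$. This is expressed by $\mathrm{Hub}(x)=\exists_{\Delta+1}y\,E(x,y)$.

**Theorem 12.** Let $h\ge1$. Over graphs with at most $h$ hubs, every FO classifier expressible by an ACR-GNN is equivalent to a $\mathrm C^{h+1}$ classifier.

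*Proof.* Let $\varphi$ be expressed by a network with $L\ge1$ layers, and fix $j\le h$. Given a graph $G$ with hubs $a_1,\dots,a_j$, listed in any order, define $G^\circ$ as follows. Mark $a_r$ with a new predicate $I_r$, mark its neighbours with a new predicate $A_r$, and delete all edges at hubs. Then $G^\circ$ has degree at most $\Delta$.

Call a graph $F$ with these predicates *proper* if:

- each $I_r$ holds at exactly one node $a_r$, and these nodes are distinct and isolated;
- $A_r(a_r)$ never holds, and $A_r(a_s)$ holds exactly when $A_s(a_r)$ does;
- at every other node, the degree plus the number of true predicates $A_r$ is at most $\Delta$.

For proper $F$, obtain $F^+$ by joining each $a_r$ to the nodes marked $A_r$ and erasing the new predicates. Every $G^\circ$ is proper, and $(G^\circ)^+=G$. Let $\varphi_j^\circ(x)$ be an FO formula saying that $F$ is proper and that $\varphi(x)$ holds in $F^+$.

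We claim that $\varphi_j^\circ$ is $\sim_L$-invariant. Properness is determined by the histogram. So let $F_1$ and $F_2$ be proper with equal histograms. We show by induction on $t\le L$ that nodes with equal colours $\mathrm{col}^t$ in $F_1,F_2$ receive equal vectors after $t$ layers in $F_1^+,F_2^+$. The case $t=0$ is immediate. For the step:

- The readouts agree because the histograms do.
- The node $a_r$ aggregates over the nodes marked $A_r$. The histogram determines their multiset of colours.
- Any other node aggregates over its neighbours in $F_1$ or $F_2$, and over the nodes $a_r$ specified by its label. Its own colour determines the previous colours of the former. The histogram determines the colours of the latter.

This proves the claim. By Lemma 5, $\varphi_j^\circ$ is equivalent to a C² formula $\theta_j$ over graphs of degree at most $\Delta$.

It remains to evaluate $\theta_j$ inside $G$. Existentially quantify distinct hubs $z_1,\dots,z_{j-1}$, and make the following replacements in $\theta_j$, also with $x$ and $y$ exchanged:

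- $I_r(x)$ becomes $x=z_r$, for $r<j$;
- $I_j(x)$ becomes $\mathrm{Hub}(x)\wedge\bigwedge_{r<j}x\ne z_r$;
- $A_r(x)$ becomes the statement that some neighbour $y$ of $x$ in $G$ satisfies the replacement of $I_r$;
- $E(x,y)$ becomes $E(x,y)\wedge\neg\mathrm{Hub}(x)\wedge\neg\mathrm{Hub}(y)$.

The result has at most $h+1$ variables and is equivalent to $\varphi$ over graphs with exactly $j$ hubs. Conjoin it with "there are exactly $j$ hubs", and take the disjunction over $0\le j\le h$. ∎

With one hub, C² therefore suffices. With two hubs, $\mathrm C^3$ suffices, and for $\Delta\ge3$ this is optimal by Theorem 9.

**Corollary 13.** Theorem 1(a) holds.

*Proof.* If $\mathcal K$ contains a cycle and $h\ge2$, apply Corollary 10. If it contains no cycle, then by heredity it consists of forests, and Theorem 11 applies. If $h\le1$, apply Theorem 12. ∎

## 6 Logical Expressiveness Over H-Free Graphs

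A graph is *$H$-free* if it has no induced copy of $H$. Section 4 will settle most choices of $H$. The paths $P_4$ and $P_3$, on four and three nodes, need separate arguments.

For $P_4$ we use threshold graphs (Chvátal and Hammer 1977). The inexpressibility argument adapts the one that Hauke and Wałęga give for linear orders.

**Theorem 14.** The class of $P_4$-free graphs is separating.

*Proof.* A *switch* consists of distinct nodes $u,v,u',v'$ such that $uv,u'v'$ are edges and $uu',vv'$ are not. Applying it exchanges these edges and non-edges. A *threshold graph* is a graph without a switch, which is an FO condition.

Any two graphs with the same nodes and the same degree at each node are connected by a sequence of switches (Fulkerson, Hoffman and McAndrew 1965). So a threshold graph is determined up to isomorphism by its multiset of degrees. An ACR-GNN therefore recognises threshold graphs by computing degrees and applying one readout.

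Now fix $\ell$ and $c\ge1$. Starting from an unlabelled graph $X$, do the following for $j=\ell+1,\dots,1$. First add a set $I_j$ of $c$ isolated nodes. Then add a set $D_j$ of $c$ nodes, one at a time, each adjacent to all nodes already present. Let $G$ arise from a single node, and $G'$ from two disjoint edges.

Every node of a switch or an induced $P_4$ has both a neighbour and a non-neighbour in it, so these steps create neither. Hence both graphs are $P_4$-free, and only $G$ is a threshold graph.

Let $Z_t$ consist of $X$ and all $I_j,D_j$ with $j>t$. We claim that, for $t\le\ell$, the colouring $W_c^t$ is constant on $Z_t$ and on each $I_j$ and $D_j$ with $j\le t$, with the same values in both graphs. This is clear for $t=0$. Assume it for some $t<\ell$.

A node of $Z_{t+1}$ is adjacent to all of $D_1,\dots,D_{t+1}$ and to none of $I_1,\dots,I_{t+1}$. In particular, it has at least $c$ neighbours and $c$ non-neighbours in $Z_t$. So all these nodes receive the same new colour.

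Outside $Z_{t+1}$ the graphs are identical, and the nodes within each $I_j$ or $D_j$ are interchangeable. For $j\le t+1$, the nodes of $D_j$ are adjacent to all of $Z_{t+1}$, and those of $I_j$ to none of it. The set $Z_{t+1}$ has one colour and at least $c$ nodes. So the new colours of these nodes agree too, which proves the claim.

By Fact 3, no $\mathrm C^2_{\ell,c}$ formula accepts all nodes of $G$ and none of $G'$. ∎

The $P_3$-free graphs are the disjoint unions of cliques. Here FO can distinguish two large cliques from three, while C² cannot. We show that an FO classifier computed by an ACR-GNN cannot do so either.

**Lemma 15.** Let $\varphi$ be an FO classifier of quantifier depth $q$ that is expressible by an ACR-GNN. Let $Q$ be a nonempty clique in which every label that occurs does so exactly $q+1$ times, and let $R$ be any graph. Consider $R$ together with $j$ disjoint copies of $Q$. The value of $\varphi$ at a fixed node of $R$, or at a node with a fixed label in one of the copies, is the same for all $j\ge2$.

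*Proof.* Let $\Lambda$ be the set of labels in $Q$. For an unlabelled regular graph $X$ with $n$ nodes and degree $r$, call $\delta=(r+1)/n$ its *density*. For $s\ge q+1$, obtain $X[s]$ by replacing each node with a clique having $s$ nodes of each label in $\Lambda$, and completely joining the cliques of adjacent nodes.

Consider the value of $\varphi$ in $R+X[s]$ at the fixed node of $R$, or at a node of $X[s]$ with the fixed label. The graph $X[s]$ has $ns$ nodes of each label, and each closed neighbourhood contains $\delta ns$ of them. By $\sim_L$-invariance, the value depends only on $\delta$ and $ns$. By the Ehrenfeucht–Fraïssé game, it does not change with $s\ge q+1$. For two graphs of the same density we can choose the values of $s$ so that the products $ns$ agree. The value is therefore a function $f(\delta)$.

Every rational $a/b\in(0,1]$ is a density, since there is a $(2a-1)$-regular graph on $2b$ nodes.

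The strong product $X\boxtimes Y$ is obtained by adding all loops, taking the direct product and removing the loops. It multiplies densities and preserves $\equiv_q$. The operation $X\mapsto X[s]$ also preserves $\equiv_q$.

Let $Y_m$ be the complement of the $m$-cycle, which has density $(m-2)/m$. There is $m_0\ge3$ such that $Y_m\equiv_qY_{2m}$, with distinguished nodes, for all $m\ge m_0$. For $m_0\le m\le N$, choose $X$ of density $m/N$. Comparing $X\boxtimes Y_m$ with $X\boxtimes Y_{2m}$ gives

$$f\Big(\frac{m-2}{N}\Big)=f\Big(\frac{m-1}{N}\Big).$$

So $f(t/N)$ is constant for $m_0-2\le t\le N-1$. Taking $N=m_0jj'$ gives $f(1/j)=f(1/j')$ for all $j,j'\ge2$. Finally, if $X$ is edgeless with $j$ nodes, then it has density $1/j$, and $X[q+1]$ consists of $j$ copies of $Q$. ∎

**Theorem 16.** The class of $P_3$-free graphs is not separating.

*Proof.* Let $\varphi$ be as in Lemma 15, and put $s=q+1$. The *profile* of a clique lists its number of nodes of each label, truncated at $s$. A profile is *full* if all its entries are $0$ or $s$. For a disjoint union of cliques with a distinguished node $v$, record:

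- the label of $v$ and the profile of its clique;
- the number of cliques of each non-full profile, truncated at $s$;
- the number of cliques of each full profile, truncated at $2$.

There are finitely many records, and each is C²-definable over these graphs. Indeed, the profile of a node's clique is defined by counting its neighbours. A non-full profile has a label occurring exactly $i$ times, with $0<i<s$. The number of such cliques is the number of nodes with that label and profile, divided by $i$. For a full profile, there are at least two cliques exactly when two distinct non-adjacent nodes have that profile.

The record determines the value of $\varphi$. First shrink all label counts in cliques to at most $s$, keeping $v$; this preserves $\equiv_q$. Next use Lemma 15 to leave at most two cliques of each full profile. Finally leave at most $s$ cliques of each other profile, again keeping $v$ and preserving $\equiv_q$. The result is determined by the record up to isomorphism. So $\varphi$ is equivalent to a disjunction of records. ∎

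**Corollary 17.** Theorem 1(b) holds.

*Proof.* A class is separating exactly when the class of its complements is. Indeed, replacing $E(x,y)$ by $\neg E(x,y)\wedge x\ne y$ preserves FO and C². An ACR-GNN can also simulate a run on the complement: with injective aggregation and readout, its combination function recovers the multiset of vectors of the non-neighbours.

If $H$ is an induced subgraph of $P_3$ or of its complement, Theorem 16 now shows that the $H$-free graphs are not separating.

If $H$ contains a cycle, take $g$ greater than the number of its nodes. The graphs of Theorem 9 are then $H$-free, so the class is separating. If the complement of $H$ contains a cycle, use complementation.

In the remaining case, $H$ and its complement are forests on $n$ nodes. Then $\binom n2\le2(n-1)$, so $n\le4$. If $n\le3$, then $H$ is an induced subgraph of $P_3$ or of its complement. If $n=4$, both forests are trees, so $H=P_4$ and Theorem 14 applies. ∎

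## 7 Logical Expressiveness Over Graphs of Bounded Width

A graph has *treedepth* at most $k$ if its nodes can be arranged in a rooted forest with at most $k$ levels so that every edge joins a node to an ancestor. Reaching treedepth three takes one more classifier.

**Theorem 18.** The class of graphs of treedepth at most three is separating.

*Proof.* We use three distinct labels $A$, $B$ and $M$. Call a graph a *scheme* if:

- it has four $A$-nodes and two $B$-nodes, none of them isolated;
- all other nodes are $M$-nodes, each with exactly one $A$-neighbour and one $B$-neighbour;
- it has no other edges.

This is a C² condition. Let $\psi$ be the FO classifier saying that the graph is a scheme in which some $A$-node and some $B$-node have the same neighbourhood.

Call an $M$-node *balanced* if its two neighbours have equal degree. We claim that a scheme satisfies $\psi$ if and only if exactly one $A$-node and exactly one $B$-node have balanced neighbours, and these two nodes have only balanced neighbours.

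Suppose that $N(a)=N(b)$ for an $A$-node $a$ and a $B$-node $b$. All nodes of this set are balanced. The degree of the other $B$-node is the sum of the three positive degrees of the other $A$-nodes, so no other node is balanced. Conversely, under the stated condition, the neighbourhood of each of the two nodes is the set of all balanced nodes. This proves the claim.

An ACR-GNN computes degrees, marks the balanced nodes, and then checks the scheme condition and the condition in the claim by Fact 2. So it expresses $\psi$.

Fix $c\ge1$. Assign each $A$-node to one $B$-node, and give each resulting pair $c$ common neighbours labelled $M$. In $G$, the $B$-nodes are assigned one and three $A$-nodes. In $G'$, they are assigned two each. Only $G$ satisfies $\psi$. Both graphs have treedepth at most three, with levels $B$, $A$, $M$.

Partition the graphs by labels. Every $A$-node and $B$-node has at least $c$ neighbours and at least $c$ non-neighbours labelled $M$. All other counts in Lemma 4 depend only on labels and agree in the two graphs. So no $\mathrm C^2_{\ell,c}$ formula expresses $\psi$ on them. ∎

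**Corollary 19.** Theorem 1(c) holds.

*Proof.* Graphs of treewidth, pathwidth or clique-width at most one are forests, as are graphs of treedepth at most two. Theorem 11 covers these cases.

The graphs of Theorem 9 have pathwidth, and hence treewidth, at most two. To see this, name the hubs $a$ and $b$ so that the connecting arc, if any, starts at $a$. The leaf and the inner nodes of each arc form a path. Traverse these paths edge by edge, keeping the arc's starting hub in every bag. Take first the loops at $a$, then the connecting arc up to $b$, and then the loops at $b$.

The graphs of clique-width at most two are exactly the $P_4$-free graphs (Courcelle and Olariu 2000), so Theorem 14 applies to them. Theorem 18 covers treedepth three. ∎

## 8 Impact on Extensions of C²

Hauke and Wałęga deduced from their separation that infinitary C² defines FO properties outside C². Our construction gives this over cacti. It also shows that counting modulo three already has the same effect.

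**Theorem 20.** Over every separating class in Theorem 1(a), there is an FO classifier that is not expressible in C², but is expressible both in infinitary C² and in C² extended with quantifiers counting modulo three.

*Proof.* Take the classifier $\varphi_g$ from Corollary 10. By Proposition 7, it suffices to define a set containing all nodes of excess $1$ and none of excess $-1$. Let $\alpha_d(x,y)$ be a C² formula saying that $y$ is a neighbour of $x$ and has degree $d$. Either of the following formulas defines such a set:

$$\bigvee_{i\ge1}\big(\exists_i y\,\alpha_3(x,y)\wedge\neg\exists_i y\,\alpha_2(x,y)\big),\qquad
\bigvee_{r\in\mathbb Z_3}\big(\exists^{\equiv r+1}y\,\alpha_3(x,y)\wedge\exists^{\equiv r}y\,\alpha_2(x,y)\big).$$

Here $\exists^{\equiv r}$ says that the number of witnesses is $r$ modulo three. ∎

## 9 Conclusions

ACR-GNNs exceed C² within FO on very simple graphs: unlabelled cacti with two hubs suffice. Removing either the cycles or the second hub restores the characterisation by C². This gives an exact criterion for all hereditary classes closed under gluing. We also obtained exact criteria for one forbidden induced subgraph and for four standard width measures.

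We have not classified all hereditary classes. In particular, we leave open whether a class can be separating when its graphs have bounded degree after their bridges are deleted. This case includes both forests and graphs of bounded degree.

## References

- Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Chang, C. C.; and Keisler, H. J. 1990. *Model Theory*, 3rd edition. North-Holland.
- Chvátal, V.; and Hammer, P. L. 1977. Aggregation of inequalities in integer programming. *Annals of Discrete Mathematics* 1.
- Courcelle, B.; and Olariu, S. 2000. Upper bounds to the clique width of graphs. *Discrete Applied Mathematics* 101.
- Cuenca Grau, B.; Feng, E.; and Wałęga, P. A. 2026. The correspondence between bounded graph neural networks and fragments of first-order logic. *AAAI*.
- Fulkerson, D. R.; Hoffman, A. J.; and McAndrew, M. H. 1965. Some properties of graphs with multiple edges. *Canadian Journal of Mathematics* 17.
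- Funk, M.; and Kojelis, D. 2026. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870.
- Hauke, S. P.; and Wałęga, P. A. 2025. Aggregate-combine-readout GNNs are more expressive than logic C². arXiv preprint, August 2025.
- Immerman, N.; and Lander, E. 1990. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*. Springer.
- Kuusisto, A.; and Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.
- Libkin, L. 2004. *Elements of Finite Model Theory*. Springer.

# Technical Appendix

## A Proofs for Section 3

*Proof of Lemma 5.* All graphs here have degree at most $\Delta$, and we allow the empty graph. We may assume $L\ge1$. "Colour" means $\mathrm{col}^L$. There are finitely many colours, and each is C²-definable.

**Claim.** There is $M$ with the following property. If $z$ is the difference of two histograms, and each entry of $z$ is zero or at least $M$, then $z$ is a histogram.

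To prove this, create $z_\tau$ nodes for each colour $\tau$. Write $\tau=(\rho,\mu)$, where $\rho$ is a colour of round $L-1$ and $\mu$ is a multiset of such colours. Give each of these nodes one half-edge of kind $(\rho,\rho')$ for every occurrence of $\rho'$ in $\mu$.

For the histogram of a graph, the kinds $(\rho,\rho')$ and $(\rho',\rho)$ would have equally many half-edges, and the kind $(\rho,\rho)$ an even number. Both conditions pass to differences. So we can pair half-edges of opposite kinds and obtain a multigraph of degree at most $\Delta$. Each kind of edge that occurs does so at least $M/2$ times.

Suppose that $uv$ is a loop or a repeated edge. At most $(2\Delta+2)\Delta$ edges meet $\{u,v\}\cup N(u)\cup N(v)$. For large $M$, some edge $u'v'$ of the same kind avoids this set, where $u'$ plays the role of $u$. Replace $uv,u'v'$ by $uv',u'v$.

Every node keeps its kinds of half-edges. The new edges are not loops, and they join previously non-adjacent nodes. They coincide only if both removed edges were loops. Hence the number of edges minus the number of adjacent pairs of distinct nodes decreases. Repeating the step gives a simple graph.

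Each $\tau$ is the colour of a node in some graph, so it prescribes consistent colours for all earlier rounds. By induction on $t\le L$, every created node has the round-$t$ colour prescribed by its $\tau$. This proves the claim.

Now let $\varphi$ be $\sim_L$-invariant, of quantifier depth $q$, and not equivalent to a C² classifier. Then, for every $n$, its value is not determined by the node's colour and the histogram truncated at $n$. Choose $(G_n,v_n)$ satisfying $\varphi$ and $(G_n',v'_n)$ not satisfying $\varphi$ that agree on these data.

Pass to a subsequence in which all distinguished nodes have the same colour, and each colour is of one of two sorts:

- *rare*: it occurs the same fixed number of times in every $G_n$ and $G'_n$;
- *frequent*: its number of occurrences tends to infinity in both sequences.

Call a graph frequent if all its nodes have frequent colours. Choose one frequent graph from each $\equiv_q$-class that contains one. Let $U$ be the disjoint union of $q$ copies of each chosen graph. Then $U$ is frequent, and for every frequent $W$,

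$$(G_1+U+W,v_1)\equiv_q(G_1+U,v_1).$$

For large $n$, the vector $\mathrm{hist}_L(G_n)-\mathrm{hist}_L(G_1+U)$ is zero on rare colours and at least $M$ on frequent ones. By the claim, it is the histogram of a frequent graph $W$. Therefore

$$(G_n,v_n)\sim_L(G_1+U+W,v_1)\equiv_q(G_1+U,v_1).$$

The same argument applies to $(G'_n,v'_n)$, with another $W$. So $\varphi$ has the same value on $(G_n,v_n)$ and $(G'_n,v'_n)$, a contradiction. ∎

## B Proofs for Section 5

*Proof of Theorem 11.* We use the saturation method familiar from proofs of van Benthem's theorem, and allow infinite forests. Forests form an elementary class, and C² is closed under Boolean operations. By compactness, it suffices to show that pointed forests $(F,v)$ and $(F',v')$ satisfying the same C² formulas satisfy the same FO formulas.

Regard the pair as one structure, with predicates for its two sides and constants for $v$ and $v'$. Replace it by an elementarily equivalent structure that is at most countable and *recursively saturated* (Chang and Keisler 1990, Section 2.4). This means that every computable, finitely satisfiable set of formulas with finitely many free variables and parameters is realised. We show that now $(F,v)\cong(F',v')$.

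The *type* of a node is the set of C² formulas that it satisfies in its own forest. With counts taken in $\mathbb N\cup\{\aleph_0\}$, we have:

1. Every type occurs equally often in $F$ and $F'$.
2. Nodes of the same type, on either side, have equally many neighbours of each type.

For Statement 2, let $u$ and $u'$ have the same type, and suppose that $u$ has at least $m$ neighbours of the type of a node $w$. Consider the formulas saying that $y_1,\dots,y_m$ are distinct neighbours of $u'$ and agree with $w$ on each C² formula. This set is computable. It is finitely satisfiable, because $u'$ satisfies $\exists_m y\,(E(x,y)\wedge\theta(y))$ for every $\theta$ in the type of $w$. So it is realised, and symmetry gives Statement 2. Statement 1 follows in the same way from the sentences $\exists_m y\,\theta(y)$.

If $u$ and $u'$ have the same type, there is a type-preserving isomorphism between their components that sends $u$ to $u'$. To build it, root the components at these nodes and match children level by level. Statement 2 permits this, since matched parents have the same type.

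Call two components *alike* if they share a type. By the previous paragraph, this holds exactly when there is a type-preserving isomorphism between them. It remains to show that, for each component $T$, the forests have equally many components alike to $T$. Both have at least one, by Statement 1. Fix a type $p$ occurring in $T$.

Suppose first that the distances between nodes of type $p$ in $T$ are unbounded. In either forest, for any finitely many nodes and any $r$, some node of type $p$ is at distance greater than $r$ from all of them. By recursive saturation, some node of type $p$ lies outside all their components. So both forests have $\aleph_0$ components alike to $T$.

Suppose instead that these distances are bounded. The subtree spanned by the nodes of type $p$ then has a centre, consisting of one or two nodes. Every type-preserving automorphism of $T$ preserves this centre. Any two nodes of $T$ with the same type are related by such an automorphism. Hence the type $p'$ of a central node occurs exactly $m$ times in $T$, for some $m\in\{1,2\}$. In either forest, the number of components alike to $T$ is the number of nodes of type $p'$ divided by $m$. These numbers agree by Statement 1.

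We can therefore match the components of $F$ with alike components of $F'$, sending $v$ to $v'$. This gives the required isomorphism. ∎
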